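# Lifted generators of quasiconvex functions and the cost of monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A lifted generator of a quasiconvex function $f$ on $\mathbb R^n$ is a finite generator, in the sense of Suzuki and Kuroiwa, of a function $F$ with $f=\inf_yF(\cdot,y)$. It describes the level sets of $f$ by one linear system whose right-hand side is non-decreasing in the level. We ask how large a lifted generator must be when the level sets are projections of one system of $m$ inequalities whose right-hand side varies arbitrarily. The worst case has exact order $\varphi^m/\sqrt m$, where $\varphi$ is the golden ratio. This order is attained by convex functions on the plane whose level sets have at most three edges. Approximation is much cheaper. For a normalized system with bounded full-dimensional level sets and sensitivity constant $\kappa$, an error $\varepsilon$ on a unit range of levels needs only $O(m\log(1/\varepsilon)\log(\kappa/\varepsilon))$ elements.

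*Keywords:* quasiconvex function, generator, Q-subdifferential, marginal function, extended formulation

## 1. Introduction

In convex programming, auxiliary variables can shorten a description drastically. For example, the unit ball of the $\ell_1$-norm has $2^n$ facets, but it is a projection of the solution set of the $2n+1$ inequalities $\pm x_i\le y_i$, $\sum_i y_i\le1$. Such extended formulations were analyzed by Yannakakis [16]. Very small approximate formulations [1] and exponential lower bounds [3] are both known.

In quasiconvex programming, generators take the place of linear systems. Every lower semicontinuous (lsc) quasiconvex function is a supremum of functions $k_i(\langle w_i,\cdot\rangle)$ with non-decreasing $k_i$, see [7, 10]. Suzuki and Kuroiwa called such a family a generator [13] and built the Q-subdifferential on it [14]. Finiteness of the generator is one of the two alternative hypotheses in their mean-value theorem [15]. Their rules for compositions and suprema in [15] do not increase the total number of elements. Partial minimization, which also preserves quasiconvexity, is not treated there. It leads to representations

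$$f(x)=\inf_y\max_{1\le i\le m}k_i\big((Ax+By)_i\big),\tag{1}$$

which we call lifted generators.

Formula (1) describes the level sets of $f$ as projections of a system $Ax+By\le b(t)$ in which $b(t)$ is non-decreasing in the level $t$. Monotone dependence on the level is also required in the usual representation of a quasiconvex function by convex inequalities [2, Section 3.4.5]. Since level sets are nested anyway, one may expect it to cost little. It costs nothing without auxiliary variables, because each $b_i(t)$ can be lowered to a value of the support function. For affine $b$ it costs one inequality, because we can write $Ax+By\le b(t')$, $t'\le t$. We ask what it costs in general:

*If the level sets of $f$ are projections of one system of $m$ linear inequalities with a varying right-hand side, does $f$ have a small lifted generator?*

In this paper, we show that the answer is negative, and that the worst case has exact order $\varphi^m/\sqrt m$, where $\varphi=(1+\sqrt5)/2$. The upper bound comes from eliminating all auxiliary variables. It is classical that elimination can be this expensive. Our point is that no other auxiliary variables can help, even for convex functions on $\mathbb R^2$ with smooth generators. We also show that, under boundedness and stability assumptions, the cost falls to two logarithmic factors when a small error is allowed.

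To our knowledge, the question has not been considered before. The closest studies concern a single polytope [1, 3, 16], or linear programs whose data depend affinely and monotonically on Boolean inputs [9]. Lower bounds for a single polyhedron say nothing about our examples, whose level sets have at most three edges.

Section 2 contains preliminaries. Section 3 treats elimination and the Q-subdifferential of (1). We prove the lower bound in Section 4 and the approximation theorems in Section 5.

## 2. Preliminaries

Inequalities between vectors are coordinatewise. We write $\mathbf 1=(1,\dots,1)$, $\mathbb B$ for the closed unit ball and $\overline{\mathbb R}=[-\infty,\infty]$, and we put $0\cdot\infty=0$. For $f:\mathbb R^n\to\overline{\mathbb R}$ and $t\in\mathbb R$, let $L(f,\le,t)=\{x\mid f(x)\le t\}$.

Let $Q$ be the set of lsc non-decreasing functions from $\mathbb R$ to $\overline{\mathbb R}$. A family $G=\{(k_i,w_i)\mid i\in I\}\subset Q\times\mathbb R^n$ is a *generator* of $f$ if $f=\sup_i k_i(\langle w_i,\cdot\rangle)$. If $I$ is finite and all $k_i$ are differentiable, the *Q-subdifferential* [14] is

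$$\partial_Gf(x)=\operatorname{co}\{k_i'(\langle w_i,x\rangle)w_i\mid k_i(\langle w_i,x\rangle)=f(x)\}.$$

**Definition 1.** A *lifted generator* of $f$ of size $m$ consists of $k_1,\dots,k_m\in Q$ and matrices $A,B$ with $m$ rows such that (1) holds on $\mathbb R^n$. The dimension of $y$ is arbitrary and may be zero. It is *regular* if each $k_i$ is an increasing $C^1$ diffeomorphism of $\mathbb R$. We denote the least size of a generator by $\operatorname{gen}(f)$, and that of a lifted generator by $\operatorname{lgen}(f)$.

Clearly $\operatorname{lgen}(f)\le\operatorname{gen}(f)$. For $b\in\overline{\mathbb R}^m$, put

$$P_{A,B}(b)=\{x\mid Ax+By\le b\text{ for some }y\}.$$

**Definition 2.** Let $0\le p<m$. We say that $f$ has a *linear description of type $(m,p)$* if there are $A\in\mathbb R^{m\times n}$ and $B\in\mathbb R^{m\times p}$ of rank $p$ such that every nonempty level set of $f$ equals $P_{A,B}(b)$ for some $b\in(\mathbb R\cup\{\infty\})^m$.

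The conditions on $p$ are harmless. Dependent columns of $B$ can be deleted, and a matrix $B$ of rank $m$ describes only constant functions.

Let $\Lambda(B)$ contain one nonzero vector from each extreme ray of the cone $\{\lambda\ge0\mid B^T\lambda=0\}$. The support of one element is never contained in that of another. In particular, $|\Lambda(B)|<2^m$. The next statement is the Farkas lemma, applied to the rows with finite right-hand side.

**Lemma 1.** [17] *For every $b\in(\mathbb R\cup\{\infty\})^m$,*

$$P_{A,B}(b)=\{x\mid\langle A^T\lambda,x\rangle\le\langle\lambda,b\rangle\text{ for all }\lambda\in\Lambda(B)\}.$$

*In particular, if this polyhedron has nonempty interior, each of its facets is defined by one of these inequalities.*

Lifted generators correspond to monotone right-hand sides as follows.

**Lemma 2.**

(i) *If (1) holds, there is a non-decreasing $b:(\inf f,\infty)\to(\mathbb R\cup\{\infty\})^m$ with $L(f,\le,t)=P_{A,B}(b(t))$ for all $t>\inf f$.*

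(ii) *If $b:\mathbb R\to\overline{\mathbb R}^m$ is non-decreasing and $L(f,\le,t)=P_{A,B}(b(t))$ for all $t$, then (1) holds for some $k_1,\dots,k_m\in Q$.*

*Proof.* (i) Put $b_i(t)=\sup\{u\mid k_i(u)\le t\}$. Then $k_i(u)\le t$ is equivalent to $u\le b_i(t)$, so $b_i$ is non-decreasing and right-continuous. Also, $b_i(t)>-\infty$ for $t>\inf f$. Now $f(x)\le t$ holds if and only if $x\in P_{A,B}(b(t'))$ for all $t'>t$. By Lemma 1 and right-continuity, this means $x\in P_{A,B}(b(t))$.

(ii) Put $k_i(u)=\inf\{t\mid u\le b_i(t)\}$. Then $k_i(u)\le t$ if and only if $u\le b_i(t')$ for all $t'>t$. Hence $k_i\in Q$. If $f(x)\le t$, the maximum in (1) is at most $t$ for some $y$. Conversely, if it is at most $t$ for some $y$, then $f(x)\le t'$ for all $t'>t$. ∎

For $0\le p<m$, put

$$U(m,p)=\binom{\lfloor (m+p+1)/2\rfloor}{p+1}+\binom{\lfloor (m+p)/2\rfloor}{p+1}.$$

We use McMullen's upper bound theorem and Gale's count of the facets of a cyclic polytope in the following form.

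**Theorem 1.** [4, 8]

(i) *A $d$-dimensional polytope with at most $d+p+1$ facets has at most $U(d+p+1,p)$ vertices.*

(ii) *Let $\tau_1<\dots<\tau_m$ and $d=m-p-1$. There are exactly $U(m,p)$ sets $S\subset\{1,\dots,m\}$ with $|S|=d$ such that $\prod_{s\in S}(\tau_i-\tau_s)$ has the same sign for all $i\notin S$.*

## 3. Elimination and the Q-subdifferential of a marginal function

Auxiliary variables can be removed from a linear system by Fourier–Motzkin elimination. In this section, we record what this gives for generators.

**Theorem 2.** *If $f$ has a linear description of type $(m,p)$, then $\operatorname{gen}(f)\le U(m,p)$.*

*Proof.* If $\Lambda(B)=\emptyset$, then $f$ is constant and $\operatorname{gen}(f)=1$. Otherwise, for $\lambda\in\Lambda(B)$ put

$$h_\lambda(t)=\sup\{\langle A^T\lambda,x\rangle\mid f(x)\le t\},$$

where $\sup\emptyset=-\infty$. These functions are non-decreasing. By Lemma 1, the inequalities $\langle A^T\lambda,x\rangle\le h_\lambda(t)$ define $L(f,\le,t)$. Lemma 2(ii), without auxiliary variables, gives $\operatorname{gen}(f)\le|\Lambda(B)|$.

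The elements of $\Lambda(B)$ correspond to the vertices of

$$D=\{\lambda\ge0\mid B^T\lambda=0,\ \langle\lambda,\mathbf1\rangle=1\}.$$

This polytope is defined by $m$ inequalities in an affine space of dimension $m-p-1$. If $d=\dim D$, at least $m-p-1-d$ of them are equalities on $D$. Hence $D$ has at most $d+p+1\le m$ facets, and $|\Lambda(B)|\le U(d+p+1,p)\le U(m,p)$. ∎

For a regular lifted generator, the Q-subdifferential can be computed without carrying out the elimination. The formula is the analogue of the marginal function rule of convex analysis. Related rules for other quasiconvex subdifferentials are given in [11].

**Theorem 3.** *Let (1) be a regular lifted generator with $\Lambda(B)\ne\emptyset$. Let $F(x,y)$ be the maximum in (1), with the generator $G$ given by the $k_i$ and the rows of $(A\ B)$. Put $h_\lambda=\sum_i\lambda_ik_i^{-1}$. Then the infimum in (1) is attained, and*

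$$\bar G=\{(h_\lambda^{-1},A^T\lambda)\mid\lambda\in\Lambda(B)\}$$

*is a finite differentiable generator of $f$. Whenever $F(x,y)=f(x)$,*

$$\partial_{\bar G}f(x)=\{x^*\mid(x^*,0)\in\partial_GF(x,y)\}.$$

*Proof.* Each $h_\lambda$ is an increasing $C^1$ diffeomorphism. By Lemma 1, $F(x,y)\le t$ for some $y$ if and only if $h_\lambda^{-1}(\langle A^T\lambda,x\rangle)\le t$ for all $\lambda\in\Lambda(B)$. This proves the first two assertions.

Let $t=F(x,y)=f(x)$, let $I$ be the set of active indices of $G$ at $(x,y)$, and put $c_i=k_i'(k_i^{-1}(t))$. Since

$$h_\lambda(t)-\langle A^T\lambda,x\rangle=\sum_i\lambda_i\big(k_i^{-1}(t)-(Ax+By)_i\big),$$

an element $\lambda$ is active in $\bar G$ exactly when its support lies in $I$. It then contributes the vector $A^T\lambda/\sum_i(\lambda_i/c_i)$.

On the other hand, $\{x^*\mid(x^*,0)\in\partial_GF(x,y)\}$ is the image under $A^T$ of

$$\Big\{\lambda\ge0\ \Big|\ \operatorname{supp}\lambda\subset I,\ B^T\lambda=0,\ \sum_i\lambda_i/c_i=1\Big\}.$$

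The vertices of this polytope are the normalized active elements of $\Lambda(B)$. This gives the formula. ∎

## 4. The cost of monotonicity

Lower bounds for extended formulations usually come from the slack matrix of one polytope [16]. In this section, we compare different levels instead. An inequality that is tight at one level cannot have been looser at an earlier level. We begin with a simple example, which uses the standard linearization of a product with a binary variable [5].

**Example 1.** Let $0\le s<2^q$ have binary digits $s_1,\dots,s_q$. The $2q+4$ inequalities

$$0\le x_1\le1,\qquad 0\le x_2\le x_1+\sum_{\ell=1}^q2^{q-\ell}y_\ell,\qquad y_\ell\le x_1,\qquad y_\ell\le s_\ell$$

project to the triangle $\Delta_s=\{x\mid0\le x_1\le1,\ 0\le x_2\le(s+1)x_1\}$. These triangles are nested.

Suppose that $\Delta_s=P_{A',B'}(b'(s))$ for all $s$, with $b'$ non-decreasing. For $j<2^q-1$, Lemma 1 gives $\lambda\ge0$ with $B'^T\lambda=0$, $A'^T\lambda=(-j-1,1)$ and $\langle\lambda,b'(j)\rangle=0$. Since $0\in\Delta_0$ and $(1,j+2)\in\Delta_{j+1}$, we have

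$$\langle\lambda,b'(0)\rangle\ge0,\qquad\langle\lambda,b'(j+1)\rangle\ge1.$$

Hence some coordinate of $b'$ is constant on $\{0,\dots,j\}$ and increases at $j+1$. Different $j$ give different coordinates, so the system has at least $2^q-1$ rows.

These triangles share a vertex, so they correspond to a discontinuous function. Moreover, the exponent is not optimal. The following lemma allows us to remove both defects.

**Lemma 3.** *Let $0\le p<m$ and $N=U(m,p)$. There are $A\in\mathbb R^{m\times2}$ and $B\in\mathbb R^{m\times p}$ of rank $p$ such that $\Lambda(B)=\{\lambda^1,\dots,\lambda^N\}$ and, after scaling these vectors,*

$$A^T\lambda^j=(a_j,1/a_j),\quad a_j>0,\qquad\min\Big\{\frac{a_j}{a_k},\frac{a_k}{a_j}\Big\}\le\frac1{4N}\quad(j\ne k).$$

*Proof.* Put $d=m-p-1$ and $\tau_i=\zeta^{2^i}$, where $\zeta>1$. Choose $B$ so that $\ker B^T$ consists of the vectors $(\pi(\tau_1),\dots,\pi(\tau_m))$, where $\pi$ is a polynomial of degree at most $d$. A nonzero nonnegative vector in this space spans an extreme ray exactly when it has $d$ zero coordinates. By Theorem 1(ii), there are $N$ extreme rays, spanned by

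$$\lambda^S_i=\prod_{s\in S}|\tau_i-\tau_s|.$$

The admissible sets $S$ do not depend on $\zeta$.

Let the $i$-th row of $A$ be $(\varepsilon^i,\varepsilon^{-mi})$, where $\varepsilon>0$. Let $i(S)$ and $j(S)$ be the least and the greatest index outside $S$. Both coordinates of $A^T\lambda^S$ are positive. As $\varepsilon\to0$, their ratio satisfies

$$\alpha_S\sim\varepsilon^{\,i(S)+mj(S)}\rho_S,\qquad\text{where }\rho_S=\lambda^S_{i(S)}/\lambda^S_{j(S)}.$$

Let $S\ne S'$. If $(i(S),j(S))\ne(i(S'),j(S'))$, the exponents differ, so $\alpha_S/\alpha_{S'}$ tends to $0$ or $\infty$.

If both pairs equal $(i,j)$, then $\alpha_S/\alpha_{S'}\to\rho_S/\rho_{S'}$. In this case both sets contain all indices outside $[i,j]$, and they contain equally many indices between $i$ and $j$. For $i<s<j$, we have $(\tau_s-\tau_i)/(\tau_j-\tau_s)\sim\tau_s/\tau_j$ as $\zeta\to\infty$. Therefore

$$\rho_S/\rho_{S'}\sim\zeta^e,\qquad\text{where }e=\sum_{s\in S}2^s-\sum_{s\in S'}2^s\ne0.$$

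By choosing first $\zeta$ large and then $\varepsilon$ small, we make any two $\alpha_S$ differ by a factor of at least $(4N)^2$. Finally, scale $\lambda^S$ so that $A^T\lambda^S=(\alpha_S^{1/2},\alpha_S^{-1/2})$. ∎

Now we prove the lower bound.

**Theorem 4.** *Let $0\le p<m$. There is a convex function $f:\mathbb R^2\to\mathbb R$ with the following properties:*

(i) *$f$ has a linear description of type $(m+2,p)$, and each nonempty level set has at most three edges;*

(ii) *$f$ has a generator of size $U(m,p)+2$ consisting of $C^\infty$ functions with positive derivatives;*

(iii) $\operatorname{lgen}(f)=\operatorname{gen}(f)=U(m,p)+2$.

*Proof.* Take $N,A,B,\lambda^j,a_j$ from Lemma 3. Put $w_j=(a_j,1/a_j)$ for $j\le N$, and

$$w_{N+1}=(1,0),\quad w_{N+2}=(0,1),\quad\omega_j=\langle w_j,\mathbf1\rangle,\quad\Omega=\max_j\omega_j,\quad\theta=\frac1{8N\Omega}.$$

The level sets will be growing quadrants whose corner is repeatedly cut off and quickly restored.

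*Step 1. Construction.* We define a *block* of depth $r$ on a compact interval $J$. A block of depth $0$ contains nothing. For $r\ge1$, put $\rho=|J|/(4N)$ and divide $J$ into intervals $[e_k,e_k+4\rho]$, $k=1,\dots,N$. Put

$$s_k=e_k+2\rho,\qquad u_k=s_k+\theta\rho.$$

For each $k$, the block contains:

- a *bump of type $k$*, that is, a nonnegative $C^\infty$ function with compact support in $(e_k,u_k)$, with value $\rho$ at $s_k$, and with derivative at most $1$;
- a block of depth $r-1$ on $[u_k,u_k+\theta\rho]$, called its $k$-th *child*.

Take a block of depth $2^{N+1}$ on $[0,1]$. Together with its descendants, it contains finitely many bumps, and their supports are disjoint. Let $\psi_j$ be the sum of all bumps of type $j$, and let $\psi_{N+1}=\psi_{N+2}=0$. Put

$$h_j(t)=\omega_jt-\psi_j(t),\qquad P_t=\{x\mid\langle w_j,x\rangle\le h_j(t),\ j=1,\dots,N+2\}.$$

Since $\omega_j\ge2$ for $j\le N$, we have $h_j'\ge1$ for all $j$. Thus $g_j=h_j^{-1}$ is smooth, $g_j'$ has a positive lower bound, and $g_j''$ is bounded. For large $C>0$, all functions $\exp(Cg_j)$ are therefore convex. Define

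$$f(x)=\max_j\exp\big(Cg_j(\langle w_j,x\rangle)\big).$$

This function is convex and satisfies (ii). Also, $\inf f=0$, and the nonempty level sets are $L(f,\le,e^{Ct})=P_t$, $t\in\mathbb R$.

*Step 2. The linear description.* Given $t$, choose $k\le N$ such that $\psi_j(t)=0$ for all $j\ne k$. Then

$$P_t=\{x\mid x\le t\mathbf1,\ \langle w_k,x\rangle\le h_k(t)\}.$$

Choose $b\in\mathbb R^m$ with $\langle\lambda^k,b\rangle=h_k(t)$. No other $\lambda^j$ has its support inside that of $\lambda^k$. By increasing the coordinates of $b$ outside this support, we can thus arrange that $\langle\lambda^j,b\rangle\ge\omega_jt$ for all $j\le N$, $j\ne k$. By Lemma 1, the system $x\le t\mathbf1$, $Ax+By\le b$ projects to $P_t$. This proves (i).

*Step 3. Choice of a block.* Suppose that $f$ has a lifted generator of size $M\le N+1$. By Lemma 2, $P_t=P_{A',B'}(b'(t))$ for all $t$, where the system has $M$ rows and $b'$ is non-decreasing.

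We say that $\mu\in\Lambda(B')$ has *type $j$* if $A'^T\mu$ is a positive multiple of $w_j$. In that case we scale $\mu$ so that $A'^T\mu=w_j$. Then

$$\langle\mu,b'(t)\rangle\ge\langle w_j,x\rangle\qquad(x\in P_t).\tag{2}$$

We call $\mu$ *tight at $t$* if $\langle\mu,b'(t)\rangle=h_j(t)$. By Lemma 1, if $P_t$ has an edge with outer normal $w_j$, some element of type $j$ is tight at $t$.

To each block, assign the set of elements that are tight somewhere in its interval. The set of a child is contained in that of its parent. We claim that some block of positive depth has the same set as each of its children. Otherwise we could descend $2^{N+1}$ times, losing an element each time. This is impossible because $|\Lambda(B')|<2^{N+1}$.

Fix such a block, with its numbers $\rho,s_k,u_k$. For $k\le N$, choose $\mu_k$ of type $k$ that is tight at $s_k$. Choose $\mu_{N+1}$ and $\mu_{N+2}$, of types $N+1$ and $N+2$, that are tight at $s_1$. By the choice of the block, every $\mu_j$ is tight at some $t_{jk}\in[u_k,u_k+\theta\rho]$, for every $k\le N$. Monotonicity gives

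$$\langle\mu_j,b'(u_k)\rangle\le h_j(t_{jk})\le\omega_j(s_k+2\theta\rho).\tag{3}$$

In particular, $b'(u_k)$ and $b'(s_k)$ are finite on the supports of all $\mu_j$.

*Step 4. Linear independence.* Put

$$D_{jk}=\langle\mu_j,b'(u_k)\rangle-\langle\mu_j,b'(s_k)\rangle\ge0.$$

All bumps vanish at $u_k$, so $u_k\mathbf1\in P_{u_k}$. By (2) and the tightness of $\mu_k$ at $s_k$,

$$D_{kk}\ge\omega_ku_k-(\omega_ks_k-\rho)\ge\rho.$$

The set $P_{s_k}$ contains $(s_k-\rho/a_k,\,s_k)$ and $(s_k,\,s_k-\rho a_k)$. Inserting these points into (2), and using (3) and Lemma 3, we obtain

$$D_{jk}\le\frac{\rho}{4N}+2\theta\Omega\rho\quad(j\le N,\ j\ne k),\qquad D_{jk}\le2\theta\rho\quad(j>N).$$

Suppose that $\sum_jc_j\mu_j=0$, and let $c=|c_k|=\max_{j\le N}|c_j|$. Applying $A'^T$ gives $\sum_jc_jw_j=0$, whence

$$|c_{N+1}|+|c_{N+2}|\le N\Omega c.$$

We also have $\sum_jc_jD_{jk}=0$. Therefore

$$c\rho\le Nc\Big(\frac\rho{4N}+2\theta\Omega\rho\Big)+2\theta\rho N\Omega c=\frac34c\rho.$$

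Thus $c=0$, and all $c_j$ vanish. We have found $N+2$ independent vectors in $\mathbb R^M$, a contradiction. Together with (ii), this proves (iii). ∎

Let $\Phi(m,p)$ be the largest value of $\operatorname{lgen}(f)$ over all $n$ and all functions $f$ on $\mathbb R^n$ with a linear description of type $(m,p)$.

**Corollary 1.** *If $m\ge p+3$, then*

$$U(m-2,p)+2\le\Phi(m,p)\le U(m,p).$$

*As $m\to\infty$,*

$$\Phi(m,p)\sim\frac{m^{p+1}}{2^p(p+1)!}\quad\text{for fixed }p,\qquad\max_{p<m}\Phi(m,p)=\Theta\Big(\frac{\varphi^m}{\sqrt m}\Big).$$

*The same statements hold if only convex functions on $\mathbb R^2$ are allowed.*

*Proof.* The inequalities follow from Theorems 2 and 4. The first asymptotic formula then follows from the definition of $U$.

For the second, note that $U(m,p)$ equals $\binom{m-j}{j}+\binom{m-j-1}{j-1}$ if $m-p-1=2j$, and $2\binom{m-j-1}{j}$ if $m-p-1=2j+1$. With $R_m=\max_j\binom{m-j}j$, this gives

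$$R_{m-1}\le\max_pU(m,p)\le2R_m.$$

The maximum defining $R_m$ is attained at $j=(5-\sqrt5)m/10+O(1)$, and Stirling's formula gives $R_m=\Theta(\varphi^m/\sqrt m)$. ∎

## 5. Approximation by small lifted generators

Ben-Tal and Nemirovski [1] approximated the disc within $\varepsilon$ by a projection of $O(\log(1/\varepsilon))$ inequalities. In this section, we show that monotonicity can also be obtained approximately at a logarithmic cost.

We compare two levels through their first differing binary digit, a familiar device in communication complexity [6]. The following lemma is a weighted form of this comparison. We call a function of $(s,t)$ a *positive product* if it equals $v(s)u(t)$ with $u,v\ge0$.

**Lemma 4.** *Let $T=\{0,\dots,2^q-1\}$. There are maps $c_0,\dots,c_q:T\to T$ with the following property. For every $\zeta>1$, there are positive products $X_0,\dots,X_q,Y_1,\dots,Y_q$ on $T\times T$ such that:*

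(i) $\sum_{\ell=0}^qX_\ell-\sum_{\ell=1}^qY_\ell=1$;

(ii) *if $X_\ell(s,t)\ne0$, then $s\le c_\ell(s)$ and $c_\ell(t)\le t$;*

(iii) *if $s\le t$, then $Y_\ell(s,t)\le1/\zeta$, and $X_\ell(s,t)\le1/\zeta$ unless $c_\ell(s)=c_\ell(t)$.*

*Proof.* Write $s=\sum_{i=1}^q2^{q-i}s_i$ with $s_i\in\{0,1\}$, and put $s^{(\ell)}=\sum_{i\le\ell}2^{q-i}s_i$. Let $E_\ell(s,t)=\zeta^{\,s^{(\ell)}-t^{(\ell)}}$, so that $E_0=1$. Put $c_0(s)=s$ and $X_0=E_q$. For $\ell\ge1$, put

$$c_\ell(s)=s^{(\ell-1)}+2^{q-\ell},\qquad\beta_\ell=1-\zeta^{-2^{q-\ell}},$$

$$X_\ell=\beta_\ell E_{\ell-1}(1-s_\ell)t_\ell,\qquad Y_\ell=\beta_\ell E_\ell\,s_\ell(1-t_\ell).$$

Checking the four values of $(s_\ell,t_\ell)$ gives $E_{\ell-1}-E_\ell=X_\ell-Y_\ell$. Summation yields (i).

Assertion (ii) is clear for $\ell=0$. For $\ell\ge1$, it holds because $X_\ell\ne0$ forces $s_\ell=0$ and $t_\ell=1$.

If $s\le t$, then $s^{(\ell)}\le t^{(\ell)}$, so $E_\ell\le1/\zeta$ unless $s^{(\ell)}=t^{(\ell)}$. This gives (iii). ∎

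We first treat finitely many levels. The last part of the proof adapts Yannakakis' construction of an extended formulation from a nonnegative factorization [16]. Here one factor may be negative, and its negative values produce the monotone right-hand side.

**Theorem 5.** *Let $q,K\ge1$, let $A,B$ have $m$ rows, and let*

$$P_s=P_{A,B}(b(s)),\qquad s\in T=\{0,\dots,2^q-1\},$$

*be nonempty bounded sets with $P_0\subset P_1\subset\cdots$, the last of which has nonempty interior. Assume that all numbers $b_i(s)$ belong to one arithmetic progression with $2^K$ terms. Then, for every $\delta>0$, there are matrices $A',B'$ with at most $7mK(q+1)$ rows and real vectors $b'(s)$, strictly increasing in $s$ in every coordinate, such that*

$$P_s\subset P_{A',B'}(b'(s))\subset P_s+\delta\mathbb B\qquad(s\in T).$$

*Proof.* For each $t$, fix a finite system of inequalities $\langle w,x\rangle\le h$ defining $P_t$, and let $\mathcal R$ be the set of the resulting triples $r=(t,w,h)$. By compactness, there is $\delta'>0$ such that, for every $t$, the relaxed inequalities $\langle w,x\rangle\le h+\delta'$ imply $x\in P_t+\delta\mathbb B$. Let $\mathcal V$ be the set of pairs $(s,x)$, where $x$ is a vertex of $P_s$.

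*Step 1. A factorization.* We find $M\le7mK(q+1)$ and $C>0$ such that, for every $\zeta>1$, there are $u_j:\mathcal R\to[0,\infty)$ and $v_j:\mathcal V\to\mathbb R$ with

$$h-\langle w,x\rangle=\sum_{j=1}^Mu_j(r)v_j(s,x)\quad\text{on }\mathcal R\times\mathcal V,\tag{4}$$

$$u_j(r)v_j(s,x)\ge-C/\zeta\quad\text{whenever }s\le t.\tag{5}$$

Fix $\ell\in\{0,\dots,q\}$. If $r=(t,w,h)$ and $c_\ell(t)\le t$, then $\langle w,\cdot\rangle\le h$ on $P_{c_\ell(t)}$. Linear programming duality gives $\mu\ge0$ with

$$A^T\mu=w,\qquad B^T\mu=0,\qquad\gamma:=h-\langle\mu,b(c_\ell(t))\rangle\ge0.$$

If $(s,x)\in\mathcal V$ and $s\le c_\ell(s)$, then $x\in P_{c_\ell(s)}$. Hence, for some $y$,

$$\sigma:=b(c_\ell(s))-Ax-By\ge0.$$

In the remaining cases, set these quantities equal to zero. Thus $\mu$ and $\gamma$ depend only on $(\ell,r)$, and $\sigma$ depends only on $(\ell,s,x)$. By Lemma 4(ii), whenever $X_\ell(s,t)\ne0$ we have

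$$h-\langle w,x\rangle=\gamma+\sum_i\mu_i\sigma_i+\sum_i\mu_i\big(b_i(c_\ell(t))-b_i(c_\ell(s))\big).\tag{6}$$

By assumption, $b_i(c)=b_*+\eta\sum_{\nu=0}^{K-1}2^\nu d_{i\nu}(c)$ for some $b_*\in\mathbb R$, $\eta>0$ and digits $d_{i\nu}(c)\in\{0,1\}$. Hence

$$b_i(c)-b_i(c')=\eta\sum_\nu2^\nu\Big[d_{i\nu}(c)\big(1-d_{i\nu}(c')\big)-\big(1-d_{i\nu}(c)\big)d_{i\nu}(c')\Big].\tag{7}$$

Each of the $2K$ products in (7) vanishes when $c=c'$.

Insert (7) into (6) and multiply by $X_\ell$. This writes $X_\ell\cdot(h-\langle w,x\rangle)$ as a sum of $1+m+2mK$ terms $u(r)v(s,x)$ with $u\ge0$. The first $1+m$ terms are nonnegative. Each remaining term is $X_\ell$ times a number independent of $\zeta$, and it vanishes when $c_\ell(s)=c_\ell(t)$. By Lemma 4(iii), it is $O(1/\zeta)$ for $s\le t$.

Next, write $h=h^+-h^-$ with $h^\pm\ge0$. With the multiplier $\mu$ chosen for $\ell=0$,

$$h-\langle w,x\rangle=h^+-h^--\sum_i\mu_i(Ax)_i.$$

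Hence $-Y_\ell\cdot(h-\langle w,x\rangle)$ is a sum of $m+2$ terms $u(r)v(s,x)$ with $u\ge0$. Each is $O(1/\zeta)$ for $s\le t$.

Summing and using Lemma 4(i), we obtain (4) with

$$M=(q+1)(1+m+2mK)+q(m+2)\le7mK(q+1).$$

Since $\mathcal R$ and $\mathcal V$ are finite, (5) holds with $C$ independent of $\zeta$.

*Step 2. The monotone system.* Fix $\zeta>1$ with $2MC/\zeta\le\delta'$. For $\xi>0$, the functions

$$e_j(t)=\max\{-v_j(s,x)\mid(s,x)\in\mathcal V,\ s\le t\}+\xi t$$

are strictly increasing. By (5), we can choose $\xi$ so small that $u_j(r)e_j(t)\le2C/\zeta$ for all $j$ and all $r=(t,w,h)\in\mathcal R$.

Let $H$ be the affine space of all $(x,z)\in\mathbb R^n\times\mathbb R^M$ such that

$$h-\langle w,x\rangle=\sum_ju_j(r)z_j\quad\text{for every }r\in\mathcal R.$$

Put

$$P'_t=\{x\mid(x,z)\in H\text{ and }-z\le e(t)\text{ for some }z\}.$$

By (4), this convex set contains every vertex $x$ of $P_t$, with $z=v(t,x)$. Hence $P_t\subset P'_t$. Conversely, if $x\in P'_t$ and $r=(t,w,h)\in\mathcal R$, then

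$$h-\langle w,x\rangle\ge-\sum_ju_j(r)e_j(t)\ge-\delta'.$$

Thus $P'_t\subset P_t+\delta\mathbb B$.

The projection of $H$ to $\mathbb R^n$ is an affine space with nonempty interior, so it is $\mathbb R^n$. We can therefore parametrize $H$ as the set of all $(x,\,z_0-A'x-B'y)$. Then $P'_t=P_{A',B'}(z_0+e(t))$, as required. ∎

**Remark 1.** The number of rows does not depend on $\delta$. For the triangles of Example 1, we have $K=1$, and $14(q+1)(q+2)$ rows suffice for every $\delta>0$. For $\delta=0$, at least $2^q-1$ rows are necessary.

Now we pass to functions. Condition (8) below bounds the effect of a feasibility tolerance on the level.

**Theorem 6.** *Let $f:\mathbb R^n\to[0,\infty]$ satisfy $\inf f=0$, and let $L(f,\le,1)$ be bounded with nonempty interior. Let $A,B$ have $m$ rows and let $\kappa\ge1$. Assume that, for every $t\in(0,1]$, there is $b(t)\in[-1,1]^m$ such that $L(f,\le,t)=P_{A,B}(b(t))$ and*

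$$P_{A,B}(b(t)+\eta\mathbf1)\subset L(f,\le,t+\kappa\eta)\qquad(0<\eta\le1).\tag{8}$$

*Then, for every $\varepsilon\in(0,1/2]$, there is $\tilde f:\mathbb R^n\to\mathbb R$ with a regular lifted generator of size*

$$O\big(m\log(1/\varepsilon)\log(\kappa/\varepsilon)\big)$$

*such that $|\tilde f-f|\le\varepsilon$ on $L(f,\le,1)$. The implied constant is absolute.*

*Proof.* Choose $q$ with $2/\varepsilon\le2^q<4/\varepsilon$. Put $\Delta=2^{-q}$, $\eta=\Delta/(2\kappa)$, and $t_s=(s+1)\Delta$ for $0\le s<2^q$. Round the coordinates of $b(t_s)$ up to multiples of $\eta$, and let $P_s$ be the projection defined by the rounded vector. Choose $\delta>0$ such that $Az\le\eta\mathbf1$ for all $z\in\delta\mathbb B$. By (8),

$$L(f,\le,t_s)\subset P_s\subset P_s+\delta\mathbb B\subset P_{A,B}(b(t_s)+2\eta\mathbf1)\subset L(f,\le,t_s+\Delta).\tag{9}$$

Thus the sets $P_s$ are nonempty and nested, and the last has nonempty interior. By Lemma 1, they have the same recession cone as $L(f,\le,1)$, so they are bounded. Theorem 5 applies with $K=\lceil\log_2(2/\eta+2)\rceil$. It gives $A',B',b'$ with a number of rows of the required order.

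Choose increasing smooth diffeomorphisms $k_j$ of $\mathbb R$ with $k_j(b'_j(s))=t_s$ for all $s$, and put

$$\tilde f(x)=\inf_y\max\Big\{0,\ \max_jk_j\big((A'x+B'y)_j\big)\Big\}.$$

The constant $0$ is given by a zero row and the identity function, so this lifted generator is regular. The zero row also ensures that Theorem 3 applies, and the infimum is attained. Hence $L(\tilde f,\le,t_s)=P_{A',B'}(b'(s))$, and (9) gives

$$L(f,\le,t_s)\subset L(\tilde f,\le,t_s)\subset L(f,\le,t_s+\Delta).$$

Let $f(x)\le1$. Taking the least $t_s\ge f(x)$ gives $\tilde f(x)\le\min\{1,f(x)+\Delta\}$. Taking the least $t_s\ge\tilde f(x)$ gives $f(x)\le\tilde f(x)+2\Delta$. Since $2\Delta\le\varepsilon$, the proof is complete. ∎

**Remark 2.** By Theorem 3, $\tilde f$ has a finite differentiable generator. Hence the mean-value theorem [15, Theorem 4] applies to it, and its Q-subdifferential can be read from the small lifted generator. As usual for extended formulations [12], we count only inequalities, and the coefficients in our construction may be very large. We do not know whether the two logarithmic factors in Theorem 6 are optimal.
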